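# Limit Extremal Problems: Optimal Accuracy and Exact Thresholds for Outliers

Claude

*Autonomous unpublished manuscript*

A locally Lipschitz quasiconvex function $f$ with a nonempty bounded set of minimizers is minimized over a closed convex subset of $R^m$. Step $k$ supplies only one normal vector to a sublevel set of a quasiconvex function $f_k$. The functions $f_k$ converge to $f$ locally uniformly at an unknown rate, except on a set of indices whose density on long intervals is at most $\alpha$. We prove that a deterministic method can match the error bound of the exact minimizers of the recent $f_k$, up to a geometrically decreasing term, if and only if $\alpha<1/(m+1)^2$. If a constant factor may be lost, the exact threshold is $\min\{1/4,\,1/(m+1)\}$. It is $1/(m+1)$ for the best trial point and $1/2$ for convergence without a rate. These results count normal vectors and do not restrict arithmetic work.

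*AMS Subj. Classification:* 90C26, 90C60, 90C31, 65K05, 52A35

*Key Words:* limit extremal problems, quasiconvex functions, geometric convergence, outliers, centerpoints, search with lies

## 1. Introduction

An objective function is often available only through a sequence of approximations. Let $X\subset R^m$ and $f,f_k:R^m\to R$, and consider the problems

$$f^*=\inf\{f(x):\ x\in X\},\tag{1.1}$$

$$f_k^*=\inf\{f_k(x):\ x\in X\},\quad k=1,2,\dots\tag{1.2}$$

In a **limit extremal problem** one has to solve (1.1) while making a single step on each of the problems (1.2) [7, 9]. How much accuracy is lost in comparison with solving every problem (1.2) exactly? How many of the functions $f_k$ may be unrelated to $f$? We answer both questions for deterministic methods that use the same information as the subgradient method of Shor and Polyak.

We write $B(x,r)$ for a closed Euclidean ball, $\rho(x,Q)$ for the distance from $x$ to $Q$, and $\Pi(Q,x)$ for the projection of $x$ onto a closed convex set $Q$. Further, $S_r(Q):=\{x:\rho(x,Q)\le r\}$, and $X^*$ is the solution set of (1.1). Intervals of indices consist of integers, and $|I|$ is the cardinality of $I$. Throughout the paper $0\le\alpha<1$ and $0<\theta<1$ are fixed, and

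$$p:=\frac1{m+1}.$$

**Definition 1.1.** A set $E$ of positive integers has **density at most** $\alpha$ if

$$|E\cap(l,n]|\le\alpha(n-l)+o(n)\quad\text{as }n\to\infty,\ \text{uniformly in }0\le l\le n.$$

Every subset of a set of natural density $\alpha$ has this property. It is stronger than the bound $\alpha$ on the upper density.

A **method** is a deterministic rule, which may depend on $X$, $\alpha$ and $\theta$. At step $k$ it chooses a **trial point** $x_k\in X$, receives a vector $\xi_k$, and then names an **approximation** $z_k\in X$. It receives no other information. The following assumptions are in force throughout:

1) $X$ is closed and convex, $f$ is continuous and quasiconvex, and $X^*$ is nonempty and bounded;

2) every $f_k$ is upper semicontinuous and quasiconvex;

3) there is a set $E$ of density at most $\alpha$ such that $f_k\to f$ uniformly on bounded sets as $k\to\infty$, $k\notin E$;

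4) $\xi_k\ne0$, and $\langle\xi_k,y-x_k\rangle<0$ for all $y\in X$ with $f_k(y)<f_k(x_k)$.

The indices in $E$ are called **outliers**, and the others **regular**. A vector satisfying Assumption 4 always exists by separation. Any nonzero vector of the normal cone

$$\mathcal Df_k(x_k):=\{\xi:\ \langle\xi,y-x_k\rangle\le0\text{ whenever }f_k(y)\le f_k(x_k)\}$$

is admissible [9, Lemma 1.1]. The choice of the $\xi_k$ is part of the problem. We say that step $k$ **excludes** $y$ if $\langle\xi_k,y-x_k\rangle\ge0$.

Put $V:=X\cap S_1(X^*)$ and

$$\epsilon_k:=\sup_V(f_k-f)-\inf_V(f_k-f),\qquad \bar\epsilon_n:=\max\{\epsilon_k:\ \theta n\le k\le n,\ k\notin E\},$$

$$\omega(r):=\sup\{|f(x)-f(x')|:\ x\in V,\ \|x-x'\|\le r\}.$$

Then $\bar\epsilon_n$ is defined for large $n$ and tends to $0$, and $\omega(r)\to0$ as $r\to0$.

**Lemma 1.1.** *There is $\Delta>0$ such that $\{x\in X:f(x)\le f^*+2\Delta\}\subset V$ and the following holds for all large regular $k$. If $x,y\in X$, $f(y)\le f^*+\Delta$ and $f_k(x)\le f_k(y)$, then*

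$$f(x)\le f(y)+\epsilon_k.\tag{1.3}$$

*In particular, (1.3) holds with $x=x_k$ if step $k$ excludes such a point $y$.*

Proof. Choose $\Delta>0$ so that $f>f^*+2\Delta$ on the compact set $\Gamma:=\{x\in X:\rho(x,X^*)=1\}$. Every segment from $V$ to $X\setminus V$ meets $\Gamma$. Taking segments that start in $X^*$, we obtain the first claim from quasiconvexity.

Let $\epsilon_k\le\Delta$. If $x\notin V$, the segment $[y,x]$ contains some $u\in\Gamma$, and $f_k(u)\le f_k(y)$. Hence $f(u)\le f(y)+\epsilon_k\le f^*+2\Delta$, which is impossible. Thus $x,y\in V$, and (1.3) follows. The last claim follows from Assumption 4. ∎

So, for large regular $k$, an exact solution of (1.2) solves (1.1) with error at most $\epsilon_k$. This is the bound against which we measure a method.

**Definition 1.2.** A method is **convergent** if $f(z_n)\to f^*$ for every problem. It has the **weak estimate**, respectively the **strong estimate**, **with factor** $A$ if for every problem with locally Lipschitz $f$ there is $q\in(0,1)$ such that for all large $n$

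$$\min_{\theta n\le k\le n}f(x_k)-f^*\le A\bar\epsilon_n+q^n,\qquad\text{respectively}\qquad f(z_n)-f^*\le A\bar\epsilon_n+q^n.$$

Since $V$ is compact, $f(z_n)\to f^*$ implies $\rho(z_n,X^*)\to0$.

Ermolev and Nurminskii [7] applied the subgradient method [16, 18] to convex limit extremal problems on compact sets. Ivanov [9] proved its convergence for quasiconvex functions and unbounded $X$. He treats the case $E=\emptyset$ and gives no rate. The step sizes $\lambda_k$ of this method are not summable, so it has no geometric rate: for $f_k=f=|x|$ on the line, $|x_k|+|x_{k+1}|\ge\lambda_k$.

Cutting-plane methods converge geometrically [13]. If function values are observed and there are no outliers, the point with the best recorded value is accurate up to the error of the data; see, for example, [14, Section 6]. For convex functions and unnormalized subgradients, accuracy certificates can replace the values [12, 8]. Neither device is available under Assumption 4. Methods that use only normal directions of one fixed objective are studied in [17].

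Threshold phenomena in searching for an integer with a fixed proportion of lies were found by Spencer and Winkler [19]. Multidimensional search with wrong answers is treated in [6, 11, 15]. For convex minimization the regret bound of [15] grows linearly with the total corruption, so it does not give convergence when outliers have positive density.

We prove that a method with the property on the left exists for every $X\subset R^m$ exactly under the condition on the right (Theorem 4.4).

| Property | Condition |
|---|---|
| convergence | $\alpha<1/2$ |
| weak estimate with factor $1$ | $\alpha<1/(m+1)$ |
| strong estimate with some finite factor | $\alpha<\min\{1/4,\ 1/(m+1)\}$ |
| strong estimate with factor $1$ | $\alpha<1/(m+1)^2$ |

In the last line the factor cannot be reduced even without outliers, and at the threshold it jumps to at least $2$. To our knowledge, the positive part of this line is new even for $E=\emptyset$. Since $\theta$ is arbitrary, it shows that one normal vector per function gives essentially the same guarantee as exact solution of the problems (1.2).

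The positive part of the second line is a direct combination of centerpoint cuts [2] with multiplicative weights (compare [6]). For the last line we attach weights to pairs consisting of a point and a half-space. This borrows time selection functions from [4] and the choice of a point by a fixed-point theorem from [10]. The lower bounds use resisting oracles [13] and a balancing argument of Blackwell's type [3].

Our main procedure keeps exponentially many weights and solves a fixed-point problem at each step. Theorem 2.2 gives an explicit method of Shor's type, but only for the weak estimate and half the optimal density. Randomized methods are not considered.

## 2. Weak convergence

With constant weights the following lemma is the centerpoint theorem. We need weights that depend on the point being sought.

**Lemma 2.1.** *Let $Q\subset R^m$ be nonempty, compact and convex, let $Y\subset Q$ be finite, and let $\mu_y:Q\to[0,\infty)$, $y\in Y$, be continuous. Then there is $x\in Q$ such that*

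$$\sum_{y:\ \langle\xi,y-x\rangle\ge0}\mu_y(x)\ \ge\ p\sum_{y\in Y}\mu_y(x)\qquad\forall\,\xi\in R^m.\tag{2.1}$$

Proof. Call $Z\subset Y$ heavy at $x$ if $\sum_{y\notin Z}\mu_y(x)<p\sum_{y\in Y}\mu_y(x)$. Any $m+1$ sets that are heavy at $x$ have a common point. Let $C(x)$ be the intersection of $Q$ with the convex hulls of all sets heavy at $x$. It is compact and convex, and it is nonempty by Helly's theorem.

A set that is heavy at $x$ is heavy at all nearby points, so $C$ has a closed graph. Kakutani's theorem gives a point $x\in C(x)$. The convex hull of $\{y\in Y:\langle\xi,y-x\rangle<0\}$ does not contain $x$. Therefore this set is not heavy at $x$, which is (2.1). ∎

We now describe the **basic procedure**. Its data are a compact convex set $Q$ contained in a ball of radius $R$, a number $\gamma\in(0,1]$, and the number $N$ of steps. We take the center of the ball as the origin, number the steps $1,\dots,N$, and put

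$$\eta:=3\exp(-\gamma^2p^3N/16),\qquad r:=4\eta R,\qquad\beta:=\gamma/4.$$

We suppose $N$ so large that $\eta\le1$.

Choose an $\eta R$-net $Y\subset Q$ of $Q$ and an $\eta$-net $U$ of the unit sphere, each with at most $(3/\eta)^m$ points. Let $\Phi$ consist of the constant $1$ and the functions

$$\phi_{u,t}(x):=\min\Big\{1,\ \max\Big\{0,\ \frac{\langle u,x\rangle-t}{\eta R}\Big\}\Big\},$$

where $u\in U$ and $t\in[-R,R]$ is an integer multiple of $\eta R$. Then $|\Phi|\le(3/\eta)^{m+2}$, so

$$\ln(|Y|\,|\Phi|)\le(2m+2)\ln(3/\eta)=\gamma^2p^2N/8.\tag{2.2}$$

Start with $w_1(y,\phi)=1$ for all $(y,\phi)\in Y\times\Phi$. At step $k$ take as $x_k$ a point given by Lemma 2.1 for

$$\mu_y(x)=\sum_{\phi\in\Phi}w_k(y,\phi)\phi(x).$$

Let $\chi_k(y)=1$ if this step excludes $y$, and $\chi_k(y)=0$ otherwise. Put

$$w_{k+1}(y,\phi):=w_k(y,\phi)\big(1+\beta\phi(x_k)(p-\chi_k(y))\big).$$

**Lemma 2.2.** *Let the vectors $\xi_k$ be arbitrary. If $y\in Y$, $\phi\in\Phi$ and $\sum_{k=1}^N\phi(x_k)\ge pN$, then*

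$$\sum_{k=1}^N\phi(x_k)\chi_k(y)>(1-\gamma)\,p\sum_{k=1}^N\phi(x_k).\tag{2.3}$$

Proof. The weights are positive. At step $k$ their sum changes by $\beta\sum_y\mu_y(x_k)(p-\chi_k(y))$, which is nonpositive by (2.1). Hence $w_{N+1}(y,\phi)\le|Y|\,|\Phi|$.

Put $a=\sum_k\phi(x_k)$ and $b=\sum_k\phi(x_k)\chi_k(y)$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ and $\phi^2(p-\chi_k)^2\le\phi\,(p+\chi_k)$, we get

$$\beta(pa-b)-\beta^2(pa+b)\le\ln(|Y|\,|\Phi|).$$

By (2.2) and $a\ge pN$,

$$(1+\gamma/4)\,b\ge(1-\gamma/4)\,pa-\gamma p^2N/2\ge(1-3\gamma/4)\,pa.$$

Finally, $1-3\gamma/4>(1-\gamma)(1+\gamma/4)$. ∎

Fix $x^0\in X$ and $\lambda>1$ with $\lambda^2\theta<1$. Divide the steps into **blocks** $I_j:=(\lambda^j,\lambda^{j+1}]$, and put $X_j:=X\cap B(x^0,j)$. Given $n$, let $j$ be the largest integer with $\lambda^{j+1}\le n$. Then $I_j\subset[\theta n,n]$, the length $|I_j|$ is of order $n$, and $j=O(\ln n)$. For large $n$ we also have $X^*\subset X_j$.

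Fix $\kappa>0$ and $\alpha'>\alpha$. For all large $n$, every interval $I\subset I_j$ with $|I|\ge\kappa|I_j|$ satisfies

$$|E\cap I|\le\alpha'|I|,\qquad r\le q^n.\tag{2.4}$$

Here $r$ corresponds to $N=|I|$ and $R=j$, and $q<1$ depends only on $m,\gamma,\kappa,\theta$. Whenever the descriptions below leave a trial point or an approximation unspecified, it is taken to be $x^0$.

**Theorem 2.1.** *Let $\alpha<1/(m+1)$. There are a method and $q=q(m,\alpha,\theta)<1$ such that, for every problem and all large $n$,*

$$\min_{\theta n\le k\le n}f(x_k)-f^*\le\bar\epsilon_n+\omega(q^n).\tag{2.5}$$

Proof. Choose $\gamma\in(0,1]$ and $\delta>0$ with $\alpha+2\delta\le(1-\gamma)p$. Run the basic procedure on $X_j$ during $I=I_j$. Let $y\in Y$ be within distance $r$ of $X^*$. Then $f(y)\le f^*+\omega(q^n)\le f^*+\Delta$ for large $n$.

By Lemma 2.2 with $\phi=1$, more than $(\alpha+2\delta)|I|$ steps exclude $y$. By (2.4) with $\alpha'=\alpha+\delta$, at least $\delta|I|$ of them are regular. Lemma 1.1 gives

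$$f(x_k)\le f^*+\bar\epsilon_n+\omega(q^n)\quad\text{for at least }\delta|I|\text{ indices }k\in I.\tag{2.6}$$

This proves (2.5). ∎

The next method alternates normalized steps with dilations of the space. It is a form of the rescaled perceptron (compare [5]), analysed here in the presence of outliers.

**Theorem 2.2.** *Let $X$ have interior points, and let $\alpha<1/(2m+2)$. Then (2.5) holds, with some $q<1$, for a method that uses on average $O(m^2)$ operations per step, together with one projection onto a convex cone in a variable Euclidean metric.*

Proof. Choose $\gamma\in(0,1]$ with $\alpha<(1-\gamma)p/2$, and put $T=\lceil4/(\gamma p)^2\rceil$. In block $I_j$ translate and scale $X_j$ by $1/j$ to a set $Q\subset B(0,1)$. Write $\hat y=(y,1)$, and let $C\subset R^{m+1}$ be the cone generated by $\{\hat y:y\in Q\}$. Let $\|v\|_H^2=\langle v,Hv\rangle$, where initially $H$ is the identity matrix.

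Perform $J=\lfloor|I_j|/T\rfloor$ rounds of $T$ steps, starting each round with $u=0$. One step is as follows. Choose a trial point $x\in Q$ such that $u$ is a nonnegative multiple of $\hat x$, and receive $\xi$. Let $a$ be the positive multiple of $(\xi,-\langle\xi,x\rangle)$ with $\langle a,H^{-1}a\rangle=1$. Replace $u$ by the $H$-projection of $u-H^{-1}a$ onto $C$. At the end of the round, add $\frac{\gamma}{2T}\sum aa^\top$ to $H$, the sum being over the steps of the round.

We always have $\langle a,u\rangle=0$. Projection onto $C$ does not increase the $H$-norm and does not decrease $H$-scalar products with elements of $C$. So a round ends with $\|u\|_H\le\sqrt T$, and $-\sum\langle a,\hat y\rangle\le\sqrt T\,\|\hat y\|_H$ for all $y\in Q$.

The numbers $t=\langle a,\hat y\rangle/\|\hat y\|_H$ lie in $[-1,1]$, and $t\ge0$ exactly when the step excludes $y$. If this happens $b$ times in the round, then $\sum t^2\le\sum|t|\le2b+\sqrt T$. Thus the round increases $\ln\|\hat y\|_H^2$ by at most $\gamma(2b+\sqrt T)/(2T)$. It increases $\ln\det H$ by at least $\ln(1+\gamma/2)\ge\gamma/2-\gamma^2/8$.

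Suppose that no point of a ball $B(y_0,d)\subset Q$ is excluded more than $(1-\gamma)pJT/2$ times. Obtain $y_1,\dots,y_m$ by adding to $y_0$ the coordinate vectors multiplied by $d$. For the final $H$, Hadamard's inequality gives

$$d^{2m}e^{J(\gamma/2-\gamma^2/8)}\le d^{2m}\det H\le\prod_{i=0}^m\|\hat y_i\|_H^2\le2^{m+1}e^{J(\gamma/2-\gamma^2/4)}.$$

Hence $d\le2e^{-\gamma^2J/(16m)}$.

Return to the original scale. By (2.4), every ball in $X_j$ of radius $3je^{-\gamma^2J/(16m)}$ contains a point excluded at a regular step. Contract a fixed ball of $X$ towards a point of $X^*$. For a suitable $q<1$ and large $n$, this gives such a ball within distance $q^n$ of $X^*$. Lemma 1.1 completes the proof. ∎

## 3. Strong convergence

Theorem 2.1 does not tell which trial points are good. Define the **output** of the basic procedure as a centerpoint $z\in Q$ of $x_1,\dots,x_N$, counted with multiplicity. Thus every closed half-space containing $z$ contains at least $pN$ of the trial points. Such a point exists by Lemma 2.1 with constant weights.

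**Lemma 3.1.** *Let the vectors $\xi_k$ be arbitrary. For every $y\in Y$ and every set $F$ of at most $(1-\gamma)p^2N$ steps, the set*

$$K:=\operatorname{conv}\{x_k:\ k\notin F,\ \text{step }k\text{ excludes }y\}$$

*is nonempty, and $\rho(z,K)\le r$.*

Proof. Lemma 2.2 with $\phi=1$ shows that $K\ne\emptyset$. Assume that $\rho(z,K)>4\eta R$. Then some unit vector $u_0$ satisfies $\langle u_0,z-x\rangle>4\eta R$ for all $x\in K$. Take $u\in U$ with $\|u-u_0\|\le\eta$. Since $\|z-x\|\le2R$, we have $\langle u,z-x\rangle>2\eta R$ on $K$.

Let $t$ be the least multiple of $\eta R$ with $t\ge\max_{x\in K}\langle u,x\rangle$. Then $t\ge-R$ and $t+\eta R<\langle u,z\rangle\le R$. So $\phi=\phi_{u,t}$ belongs to $\Phi$, vanishes on $K$, and equals $1$ on the half-space $\{x:\langle u,x-z\rangle\ge0\}$. By the choice of $z$, $\sum_k\phi(x_k)\ge pN$. Now (2.3) gives

$$\sum_k\phi(x_k)\chi_k(y)>(1-\gamma)p^2N\ge|F|.$$

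But the terms with $k\notin F$ vanish, and the others do not exceed $1$. This is a contradiction. ∎

**Lemma 3.2.** *Let $\alpha<(1-\gamma)p^2$ and $\kappa>0$. The following holds for all large $n$. Let the basic procedure be run, with $R=j$, on a compact convex set $Q\subset X_j$ during an interval $I\subset I_j$ with $|I|\ge\kappa|I_j|$. If $y^0\in Q$ and $f(y^0)\le f^*+\Delta/2$, then the output satisfies*

$$f(z)\le f(y^0)+\bar\epsilon_n+2\omega(q^n).\tag{3.1}$$

*If $Q$ is a segment and the one-dimensional procedure is used, it suffices that $\alpha<(1-\gamma)/4$.*

Proof. Take $y\in Y$ with $\|y-y^0\|\le r$. As $y^0\in V$, we have $f(y)\le f(y^0)+\omega(q^n)\le f^*+\Delta$ for large $n$. By (2.4), Lemma 3.1 applies with $F=E\cap I$. Lemma 1.1 and the quasiconvexity of $f$ give $f\le f(y)+\bar\epsilon_n\le f^*+2\Delta$ on $K$. Hence $K\subset V$, and (3.1) follows from $\rho(z,K)\le q^n$.

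If $Q$ is a segment, replace $\xi_k$ by its component along $Q$. The same points of $Q$ are excluded, so the argument applies with $p=1/2$. ∎

**Theorem 3.1.** *Let $\alpha<1/(m+1)^2$. There are a method and $q=q(m,\alpha,\theta)<1$ such that, for every problem and all large $n$,*

$$f(z_n)-f^*\le\bar\epsilon_n+2\omega(q^n).$$

Proof. Choose $\gamma\in(0,1]$ with $\alpha<(1-\gamma)p^2$. In each block $I_j$ run the basic procedure on $X_j$. Let $z_n$ be the output of the block associated with $n$. Apply Lemma 3.2 with $y^0\in X^*$. ∎

For larger densities we use the theorem on weak nets [1]. It states that for every $m$ and $\delta>0$ there is $M=M(m,\delta)$ with the following property. For every finite family of points in $R^m$, there are $M$ points which meet each closed convex set containing at least the fraction $\delta$ of the family. Repeated points are allowed, as one sees by perturbing them and passing to the limit.

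**Theorem 3.2.** *Let $\alpha<\min\{1/4,\,1/(m+1)\}$. There are a method and constants $M=M(m,\alpha)$ and $q=q(m,\alpha,\theta)<1$ such that, for every problem and all large $n$,*

$$f(z_n)-f^*\le M\big(\bar\epsilon_n+2\omega(q^n)\big).\tag{3.2}$$

Proof. Choose $\gamma\in(0,1]$ and $\delta>0$ with $\alpha+2\delta\le(1-\gamma)\min\{1/4,p\}$, and let $M=M(m,\delta)$. Divide $I_j$ into $M$ consecutive intervals whose lengths differ by at most one.

During the first interval run the basic procedure on $X_j$. The proof of (2.6) applies to this interval. Hence at least the fraction $\delta$ of its trial points lie in the closed convex set

$$G:=\{x\in X_j:\ f(x)\le f^*+\bar\epsilon_n+\omega(q^n)\}.$$

Let $u_1,\dots,u_M$ be a weak net for these trial points, projected onto $X_j$. Some $u_l$ belongs to $G$.

Put $v_1=u_1$. For $i=2,\dots,M$, run the one-dimensional procedure on $[v_{i-1},u_i]$ during the $i$-th interval, and call its output $v_i$. Set $z_n=v_M$.

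For large $n$ the right side of (3.2) is at most $\Delta/2$. If $l>1$, apply (3.1) to $v_l$ with $y^0=u_l$. Then apply it to each $v_i$, $i>l$, with $y^0=v_{i-1}$. There are at most $M-1$ applications, and (3.2) follows. ∎

**Theorem 3.3.** *If $\alpha<1/2$, there is a convergent method.*

Proof. We first describe how to merge two points $u,v\in X$ with precision $1/\nu$. If $u=v$, the result is $u$. Otherwise divide $[u,v]$ by points $u=u_0,\dots,u_L=v$ at distances at most $1/\nu$. Use each interior point $u_l$ as the trial point throughout one block. Every such step excludes $u$ or $v$. Label $u_l$ by an endpoint that is excluded in at least half of these steps. Label $u_0$ by $u$ and $u_L$ by $v$. Two neighbouring points have different labels, and the result $w$ is one of them.

In all late blocks fewer than half of the steps are outliers. So the label of an interior point is excluded at a regular step. Let $\epsilon$ be the largest regular $\epsilon_k$ in the blocks used, or $0$ if none is used. If $\min\{f(u),f(v)\}\le f^*+\Delta$, Lemma 1.1 gives

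$$f(w)\le\min\{f(u),f(v)\}+\epsilon+\omega(1/\nu).\tag{3.3}$$

Let $y_1,y_2,\dots$ be dense in $X$. The method works in stages, each lasting at least one block. Stage $\nu$ starts from $y_\nu$ and merges the current point successively with $y_{\nu-1},\dots,y_1$, with precision $1/\nu$. Let $z_n$ be the result of the last completed stage.

Fix $i$ with $f(y_i)\le f^*+\Delta/2$. In each stage $\nu>i$, only $i$ merges are made from the moment $y_i$ enters. By (3.3), $\limsup f(z_n)\le f(y_i)$. The infimum of these values $f(y_i)$ is $f^*$. ∎

## 4. Exactness of the thresholds

In this section $X=B(0,1)$, and an arbitrary method is fixed. We choose the answers $\xi_k$ as the method runs, and then exhibit a problem that produces them. In all cases $\xi_k\in\mathcal Df_k(x_k)\setminus\{0\}$.

Let $e_0,\dots,e_m$ be unit vectors with $\sum e_i=0$ and $\langle e_i,e_l\rangle=-1/m$ for $i\ne l$. Put $n_s=s^5$, and call $(n_{s-1},n_s]$ **phase** $s$. Its length is $L_s\le5s^4=o(n_{s-1})$. It therefore suffices to check Definition 1.1 on unions of consecutive phases.

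**Theorem 4.1.** *There is a problem with outliers of density at most $1/(m+1)$ in which all functions are convex and $1$-Lipschitz, $f_k=f$ for all regular $k$, and for all large $n$*

$$\min_{k\le n}\,\min\{f(x_k),f(z_k)\}-f^*\ge e^{-\sqrt n}.$$

*This remains true if the method receives the value $f_k(x_k)$ and a subgradient $\xi_k\in\partial f_k(x_k)$.*

Proof. Before phase $s$ we have a convex $1$-Lipschitz function $F_s$, a ball $B_s=B(a_s,R_s)\subset X$ on which $F_s\le0$, and a number $b_s\in(0,1]$. Initially $F_1(x)=\|x\|-1$, $B_1=X$ and $b_1=1$. Put

$$\ell_i(x)=\frac{b_s}3\Big(\langle e_i,x-a_s\rangle+\frac{R_s}{4m}\Big),\qquad g_s=\max\{F_s,\ell_0,\dots,\ell_m\},\qquad b_s'=\frac{b_sR_s}{12m}.$$

On $X$ we have $\ell_i\le b_s$ and $g_s\ge b_s'$.

At each step of the phase, select one of $F_s,\ell_0,\dots,\ell_m$ that attains the maximum at $x_k$. Answer with its value and a subgradient. The subgradient is nonzero, because $F_s$ can be selected only where it is positive. At the end of the phase choose $i$ such that $\ell_i$ was selected at most $pL_s$ times. Declare these steps outliers, with $f_k=g_s$. Thus $E$ has density at most $p$.

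On the ball $B(a_s+R_se_i/2,\ R_s/(4m))\subset B_s$ we have $\ell_l\le0$ for all $l\ne i$. Put $R_{s+1}=R_s/(8m(2n_s+1))$. Along a diameter of this ball place $2n_s+1$ balls of radius $2R_{s+1}$ with disjoint interiors. One of these interiors contains none of the points $x_k,z_k$ with $k\le n_s$. Let $a_{s+1}$ be its center, and put

$$h(x)=\frac{b_s'}2\big(\|x-a_{s+1}\|-R_{s+1}\big),\qquad F_{s+1}=\max\{F_s,\ h,\ \ell_l\ (l\ne i)\},\qquad b_{s+1}=\frac{b_s'R_{s+1}}2.$$

Then $F_{s+1}\le0$ on $B_{s+1}$, and $F_{s+1}\ge b_{s+1}$ at all $x_k,z_k$ with $k\le n_s$.

Let $f=\sup_sF_s$. On $X$, the function $h$ and all functions added after phase $s$ are at most $b_s'$. Hence $f$ is finite, convex and $1$-Lipschitz, and $f\le g_s$ on $X$. At a regular step of phase $s$, the selected function is a minorant of $f$ whose value at $x_k$ is $g_s(x_k)\ge f(x_k)$. The answer is therefore correct for $f_k=f$.

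The balls $B_s$ have a common point, so $f^*\le0$. Finally, $\ln(1/R_s)=O(s\ln s)$, whence $\ln(1/b_{s+1})=O(s^2\ln s)=o(\sqrt{n_{s-1}})$. ∎

Call a unit vector $\xi$ an **$\epsilon$-valid answer** at $x$ if $f(y)\ge f(x)-\epsilon$ for all $y\in R^m$ with $\langle\xi,y-x\rangle\ge0$.

**Lemma 4.1.** *Let $f$ be quasiconvex and $1$-Lipschitz, let $\xi$ be $\epsilon$-valid at $x$, and let $\tau>0$. Then there is a $1$-Lipschitz quasiconvex function $g$ with $0\le g-f\le\epsilon+\tau$ and $\xi\in\mathcal Dg(x)$.*

Proof. Write $t=\langle\xi,y-x\rangle$ and put $g(y)=\max\{f(y),\ f(x)+\min\{t,\tau\}\}$. This is a maximum of two $1$-Lipschitz quasiconvex functions. If $t>0$, then $g(y)>f(x)=g(x)$, so $\xi\in\mathcal Dg(x)$. For $t\ge0$ the bound on $g-f$ follows from validity. For $t<0$ it follows from $f(y)\ge f(y-t\xi)+t\ge f(x)+t-\epsilon$. ∎

In the next two theorems the regular $f_k$ come from Lemma 4.1, and $f_k=\langle\xi_k,\cdot\rangle$ for the outliers.

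Both proofs use the following **colouring game**, which may start at any phase. Its state consists of numbers $c_0,\dots,c_m$ with sum $\sigma>0$. During a phase put $c_i'=c_i-p\sigma$. A point $x$ receives a colour $i$ such that $\langle e_i,x\rangle\ge c_i'$, and the answer is $e_i$. Such a colour exists, since $\sum_i(\langle e_i,x\rangle-c_i')=0$.

At the end of the phase one index is *spared*, and $c_i$ is replaced by $c_i'$ for every other index. The sum becomes $p\sigma$. Some steps may be left uncoloured. Between phases the $c_i$ may be lowered further, provided their sum stays positive.

**Lemma 4.2.** *The spared indices can be chosen so that the following holds for all $i$ and $l<s$. At most*

$$p^2(n_s-n_l)+8s^{9/2}$$

*steps of the game in $(n_l,n_s]$ give colour $i$ to a point $x$ with $\langle e_i,x\rangle<c_i$, where $c_i$ is the value after phase $s$.*

Proof. The $c_i$ never increase. So such a step can occur only in a phase in which $i$ is spared.

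Keep numbers $D_0,\dots,D_m\ge0$, initially zero. Suppose that a phase of length $L$ has $t_i$ steps of colour $i$. Spare an index $j$ that minimizes $D_jt_j$. Since

$$(m+1)\sqrt{D_jt_j}\le\sum_i\sqrt{D_it_i}\le\Big(L\sum_iD_i\Big)^{1/2},$$

we have $D_jt_j\le p^2L\sum_iD_i$.

Put $d_j=t_j-p^2L$ and $d_i=-p^2L$ for $i\ne j$. Replace each $D_i$ by $\max\{0,D_i+d_i\}$. As $\sum D_id_i\le0$, the sum $\sum D_i^2$ grows by at most $\sum d_i^2\le2L^2$. After phase $s$, therefore, $D_i\le\sqrt{50s^9}\le8s^{9/2}$. On the other hand, $D_i$ is at least the sum of the $d_i$ over any run of consecutive phases of the game ending with phase $s$. ∎

**Theorem 4.2.** *There is a problem with outliers of density at most $1/4$ in which $f$ is convex and $1$-Lipschitz, $\epsilon_k\le e^{-k}$ for all regular $k$, and $f(z_n)-f^*\ge e^{-\sqrt n}$ for infinitely many $n$.*

Proof. Fix a unit vector $e$ and play the one-dimensional game, with $e_0=e$, $e_1=-e$ and $p=1/2$. Start with $c_0=c_1=1$. Each phase replaces the interval $[-c_1,c_0]$ by one of its halves. After phase $s$, replace this half by its left or right third, whichever is farther from $\langle e,z_{n_s}\rangle$. The new interval has length $2\cdot6^{-s}$, and its distance from $\langle e,z_{n_s}\rangle$ is at least $6^{-s}$.

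The $c_i$ decrease to limits $c_0^*=-c_1^*\in[-1,1]$. Hence for one of the two indices $i$, the function

$$f(x)=\max\{0,\ c_i^*-\langle e_i,x\rangle\}$$

satisfies $f(z_{n_s})\ge6^{-s}$ for infinitely many $s$. Here $f^*=0$, and $6^{-s}\ge e^{-\sqrt{n_s}}$ for large $s$.

The answer $-e_i$ is $0$-valid everywhere, and $e_i$ is $0$-valid where $f=0$. The remaining steps have colour $i$ and $\langle e_i,x_k\rangle<c_i^*$. Declare them outliers. By Lemma 4.2 they have density at most $1/4$. For the regular steps apply Lemma 4.1 with $\tau=e^{-k}$. ∎

**Theorem 4.3.** *There is a problem with $1$-Lipschitz functions and outliers of density at most $1/(m+1)^2$ such that, along an infinite sequence of indices $n$,*

$$f(z_n)-f^*\ge\max\big\{(2-o(1))\,\bar\epsilon_n,\ e^{-\sqrt n}\big\}.$$

*There is also a problem with $1$-Lipschitz functions and no outliers for which this holds with $1-o(1)$ in place of $2-o(1)$.*

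Proof. Put $s_0=0$ and $s_\nu=(\nu+1)!$ for $\nu\ge1$. **Epoch** $\nu$ consists of the phases $s_{\nu-1}<s\le s_\nu$. Define

$$R_\nu=(16m)^{1-\nu},\qquad h_\nu=R_{\nu+1}\,p^{\,s_\nu-s_{\nu-1}+1},\qquad\tau_\nu=2\sum_{\nu'>\nu}h_{\nu'}.$$

Then $\tau_\nu=o(h_\nu)$ and $\ln(1/h_\nu)=O(s_\nu)$.

*The answers.* We construct a chain of compact convex sets

$$X=B_1\supset K_1\supset B_2\supset K_2\supset\cdots,\qquad B_\nu=B(a_\nu,R_\nu).$$

At the start of epoch $\nu$ the chain is known up to $B_\nu$. Begin a new game with $c_i=pR_{\nu+1}$ for all $i$. All values $c_i,c_i'$ in this game lie in $[-R_{\nu+1},R_{\nu+1}]$, because the total decrease is at most $R_{\nu+1}(p+p^2+\cdots)\le R_{\nu+1}$. Answer as follows.

(a) If $x_k\notin B_\nu$, give the unit vector along $x_k-\Pi(Q,x_k)$, where $Q$ is the first set of the chain that does not contain $x_k$.

(b) If $R_\nu/2<\|x_k-a_\nu\|\le R_\nu$, give the unit vector along $x_k-a_\nu$.

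(c) Otherwise colour $x_k-a_\nu$ and answer as in the game.

At the end of the epoch $\sum c_i=h_\nu/p$. Let $n=n_{s_\nu}$. Since $\sum e_i=0$, there is $i$ with $\langle e_i,z_n-a_\nu\rangle\le c_i-h_\nu$. Put

$$K_\nu=\{x\in B(a_\nu,R_\nu/2):\ \langle e_i,x-a_\nu\rangle\ge c_i\},\qquad a_{\nu+1}=a_\nu+R_\nu e_i/4.$$

Then $\rho(z_n,K_\nu)\ge h_\nu$. Every $y\in S_{h_\nu}(B_{\nu+1})\subset B(a_{\nu+1},2R_{\nu+1})$ satisfies

$$\|y-a_\nu\|\le\tfrac38R_\nu,\qquad\langle e_i,y-a_\nu\rangle\ge\tfrac18R_\nu,\qquad\langle e_l,y-a_\nu\rangle\le-2R_{\nu+1}\quad(l\ne i).\tag{4.1}$$

Consequently,

$$S_{h_\nu}(B_{\nu+1})\subset K_\nu,\qquad S_{h_\nu}(K_\nu)\subset B_\nu.\tag{4.2}$$

*The limit function.* Rename the sets $K_1,B_2,K_2,B_3,\dots$ as $Q_1,Q_2,\dots$, and the numbers $h_1,h_1,h_2,h_2,\dots$ as $d_1,d_2,\dots$ Put

$$f(x)=\sum_{l\ge1}\min\{\rho(x,Q_l),d_l\},\qquad T_l=\sum_{l'>l}d_{l'}.$$

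By (4.2), if $x\notin Q_l$, then

$$f(x)\ge T_l+\min\{\rho(x,Q_l),d_l\},\tag{4.3}$$

with equality when $Q_l$ is the first set not containing $x$. Hence $\{f\le T_l+t\}=S_t(Q_l)$ for $0\le t<d_l$. The other nonempty sublevel sets are $\bigcap Q_l$ and $R^m$. So $f$ is quasiconvex and $f^*=0$.

The $l$-th summand is $1$-Lipschitz, and its gradient vanishes almost everywhere outside the shell $\{0<\rho(\cdot,Q_l)<d_l\}$. These shells are disjoint. Thus the partial sums, and also $f$, are $1$-Lipschitz.

*Validity.* Consider epoch $\nu$. A point $y$ excluded by an answer (a) has $\rho(y,Q)\ge\rho(x_k,Q)$. By (4.3), this answer is $0$-valid.

On $B_\nu$ we have $0\le f\le2h_\nu+\tau_\nu$. By (4.1), an answer (b), or an answer (c) of colour $l\ne i$, excludes no point of $S_{h_\nu}(B_{\nu+1})$. Outside this set $f\ge h_\nu$, so these answers are $(h_\nu+\tau_\nu)$-valid. The same holds for an answer of colour $i$ at a point of $K_\nu$, because $f\le h_\nu+\tau_\nu$ there.

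Declare the remaining steps outliers. They have colour $i$ and $\langle e_i,x_k-a_\nu\rangle<c_i$. Apply Lemma 4.2 in each epoch. The $s_\nu$ grow at least geometrically, so the error terms up to phase $s$ add up to $O(s^{9/2})=o(n_s)$. Hence $E$ has density at most $p^2$.

For the regular steps of epoch $\nu$, Lemma 4.1 with $\tau=\tau_\nu$ gives $0\le f_k-f\le h_\nu+2\tau_\nu$. For $n=n_{s_\nu}$ and large $\nu$, the interval $[\theta n,n]$ lies in epoch $\nu$. Thus $\bar\epsilon_n\le(1+o(1))h_\nu$, while $\rho(z_n,K_\nu)\ge h_\nu$ gives $f(z_n)\ge2h_\nu\ge e^{-\sqrt n}$.

For the second claim, note that every answer of epoch $\nu$ is $(2h_\nu+\tau_\nu)$-valid. We may therefore declare all steps regular. Lemma 4.1 then gives $\bar\epsilon_n\le(2+o(1))h_\nu$. ∎

We can now collect the results.

**Theorem 4.4.** *Let $m\ge1$, $0\le\alpha<1$ and $0<\theta<1$. Under Assumptions 1–4, there exists for every nonempty closed convex $X\subset R^m$ a deterministic method which*

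*(i) is convergent, if and only if $\alpha<1/2$;*

*(ii) has the weak estimate with a given factor $A\in[1,\infty)$, if and only if $\alpha<1/(m+1)$;*

*(iii) has the strong estimate with some finite factor, if and only if $\alpha<\min\{1/4,\,1/(m+1)\}$;*

*(iv) has the strong estimate with a given factor $A\in[1,2)$, if and only if $\alpha<1/(m+1)^2$.*

*On a ball, no deterministic method has the strong estimate with a factor $A<1$, even if there are no outliers.*

Proof. If $f$ is locally Lipschitz, then $\omega(q^n)=o(q_1^n)$ for every $q_1\in(q,1)$. So sufficiency in (i)–(iv) follows from Theorems 3.3, 2.1, 3.2 and 3.1, respectively.

Necessity in (ii) follows from Theorem 4.1, and in (iii) from Theorems 4.1 and 4.2. Necessity in (iv) and the last assertion follow from Theorem 4.3, since $q^n=o(e^{-\sqrt n})$ for every $q<1$.

For necessity in (i), take $X=B(0,1)$, a unit vector $e$, $f_k=(-1)^k\langle e,\cdot\rangle$ and $\xi_k=(-1)^ke$. Both $f=\langle e,\cdot\rangle$ and $f=-\langle e,\cdot\rangle$ satisfy Assumption 3 with $\alpha=1/2$. No sequence $z_n$ minimizes both. ∎

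## References

[1] N. Alon, I. Bárány, Z. Füredi, D. J. Kleitman. Point selections and weak ε-nets for convex hulls, *Combin. Probab. Comput.*, **1** (1992), 189-200.

[2] A. Basu, T. Oertel. Centerpoints: a link between optimization and convex geometry, *SIAM J. Optim.*, **27** (2017), 866-889.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs, *Pacific J. Math.*, **6** (1956), 1-8.

[4] A. Blum, Y. Mansour. From external to internal regret, *J. Mach. Learn. Res.*, **8** (2007), 1307-1324.

[5] D. Dadush, L. A. Végh, G. Zambelli. Rescaling algorithms for conic feasibility, *Math. Oper. Res.*, **45** (2020), 732-754.

[6] E. Emamjomeh-Zadeh, D. Kempe. A general framework for robust interactive learning, arXiv:1710.05422 (2017).

[7] Ju. M. Ermolev, E. A. Nurminskii. Limit extremal problems, *Kibernetika*, No 4 (1973), 130-132 (in Russian).

[8] E. Gladin, A. Gasnikov, P. Dvurechensky. Accuracy certificates for convex minimization with inexact oracle, *J. Optim. Theory Appl.*, **204** (2025), article 1.

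[9] V. I. Ivanov. Limit extremal problems, *Math. Balkanica (N. S.)*, **17**, Fasc. 1-2 (2003).

[10] S. M. Kakade, D. P. Foster. Deterministic calibration and Nash equilibrium, *J. Comput. System Sci.*, **74** (2008), 115-130.

[11] A. Krishnamurthy, T. Lykouris, C. Podimata, R. Schapire. Contextual search in the presence of adversarial corruptions, arXiv:2002.11650 (2020).

[12] A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.*, **35** (2010), 52-78.

[13] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[14] M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288 (2026).

[15] R. Paes Leme, C. Podimata, J. Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization, arXiv:2206.07528 (2022).

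[16] B. T. Polyak. A general method for solving extremal problems, *Soviet Math. Doklady*, **8** (1967), 593-597.

[17] K. Scheinberg, Z. Xiong. Function-free optimization via comparison oracles, arXiv:2604.26867 (2026).

[18] N. Z. Shor. *Minimization Methods for Non-differentiable Functions*, Springer-Verlag, Berlin (1985).

[19] J. Spencer, P. Winkler. Three thresholds for a liar, *Combin. Probab. Comput.*, **1** (1992), 81-93.
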